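# Fading Load Variation Lets Local Search Match Semidefinite Rounding in Quadratic Models of Optimal Power Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Load variation has been observed to help local search avoid poor solutions of optimal power flow (OPF). This paper proves guarantees for this effect without assuming that any smoothed version of the problem is convex. We study a quadratic objective with convex penalties on quadratic functions, solved by one strongly regularized and slightly perturbed proximal step per load sample. The fluctuations are Gaussian, independent over time, and must move every penalized limit; a single scalar fluctuation can do so. If their variance fades to zero over polynomially many steps, the gap to the semidefinite relaxation of the load-averaged problem contracts by an explicit factor. This covers the AC model when its voltage and line limits are also perturbed. For a quadratic form with $m$ symmetric, equally perturbed linear limits, we obtain a sharp result. From any initial point, local search attains the bound given by Gaussian rounding of the relaxation. At the best amplitude, improving this guarantee by any constant per limit is NP-hard. With tuned parameters the approximation factor is $(2+o(1))\ln m$, whereas local solutions under constant load can be arbitrarily poor.

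**Index Terms:** Optimal power flow, time-varying optimization, local search, semidefinite relaxation, approximation algorithms

## I. Introduction

System operators solve optimal power flow (OPF) many times a day, usually by local search started from the previous dispatch. The problem is nonconvex and can have spurious (non-global) local solutions [2], even in unmodified benchmark cases [3]. It is therefore natural to ask what can be guaranteed about the dispatch that this practice produces.

Global information is usually obtained from semidefinite programming (SDP) relaxations [4]. When a relaxation is inexact, one can sample a Gaussian vector whose covariance is the relaxed solution. For a quadratic form with $m$ symmetric linear limits, this rounding gives the approximation factor $2\ln(2m)$ [5]. For several related problems, Gaussian rounding is optimal among polynomial-time algorithms under standard complexity assumptions [6]–[8]. These guarantees come from solving a lifted problem, whereas real-time methods work in the original variables and track a local solution [9], [10].

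Mulvaney-Kemp, Fattahi, and Lavaei [1] observed that load variation can close this gap. In their experiments, trajectories started at sixteen different local solutions all merged into the best one. They attributed this to an implicit convexification, and gave a bound under the assumption that a convolved objective is one-point strongly convex. They noted that this assumption is hard to verify, and regarded the design of variations with guaranteed convergence as intractable. Other escape results also impose conditions on the shape of the landscape [11], [12]. So do the global convergence results for smoothing by noise or by continuation [13]–[15].

In this work, we ask what load variation guarantees when no such condition holds. We consider penalized quadratic models of OPF and the proximal local search of [1], with a large proximal weight and a small random tilt. The load is Gaussian, independent over time, and moves every penalized limit. In polynomial time and with high probability, the following hold.

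1. If the variance fades to zero, the gap to the SDP relaxation of the load-averaged problem contracts by an explicit factor (Theorem 1). This applies to any AC network, provided its voltage and line limits are perturbed as well.
2. For a quadratic form with symmetric, equally perturbed linear limits, local search attains the Gaussian rounding bound from any initial point. A variation that does not fade gives a bound of the same logarithmic order (Theorem 2).

We also show that the fading bound in item 2 is optimal. As a function of the optimal value, it is NP-hard to improve by any constant per limit, for every penalty weight in the relevant range (Theorem 3). On this class, plain local search under a varying load therefore has the best worst-case guarantee available to any efficient algorithm.

The positive results come from one observation: *the curvatures of the load-averaged penalties at any local solution form a dual solution of an SDP, and its dual value is the rate at which the cost falls as the variation fades.*

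Several ingredients have precedents. Smoothing a nonlinearity by a fast signal is the classical idea of dither [16]. Mobahi and Fisher [17] use the heat equation along a path of stationary points to analyze Gaussian continuation. Subag [18] and Jekel, Sandhu, and Shi [19] accumulate second-order gains along designed paths in random landscapes. Second-order conditions serve as approximate SDP certificates for low-rank factorizations [20]. Our treatment of saddle points follows the approach of [21], and our hardness proof adapts the reduction of [7], [8]. We know of no earlier result in which data variation alone gives local search a worst-case SDP rounding guarantee.

The guarantees are approximate, as Theorem 3 shows they must be. They concern fluctuations that are fast relative to the ramping of the dispatch. They do not cover the slow daily profiles used in the experiments of [1].

## II. Case Study of a Two-Generator Feeder

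Two units feed a substation through short spurs and a long common line. Let $z_1,z_2$ be their net injections, with nominal limits $|z_i|\le1$. When the energy price is negative, losses are rewarded. In suitable units the cost is

$$f(z)=-\tfrac14(z_1+z_2)^2-\tfrac{\delta}{4}(z_1-z_2)^2,\qquad 0<\delta<1. \tag{1}$$

We enforce each limit by the quadratic penalty

$$\varphi(y)=\beta\big([\,|y|-1\,]^+\big)^2 \tag{2}$$

and take $\beta=10$. At a local minimum both limits must be exceeded, because $f$ is strictly concave. There is one local minimum in each quadrant. The two with $z_1=z_2$ are global and cost $-20/19$. The two with $z_1=-z_2$ are spurious and cost $-20\delta/(20-\delta)$. Under constant load, local search stays at a spurious solution however small $\delta$ is.

Now let a common Gaussian load with standard deviation $\sigma\sqrt s$ be added to the output of both units, and let $s$ decrease from $1$ to $0$. A slowly ramping dispatch responds to the averaged penalty $\varphi_s(y)=\mathbb E\varphi(y+\sigma\sqrt sZ)$, where $Z$ denotes a standard normal variable throughout. At a local minimum of the averaged cost, the second-order condition in the direction $(1,1)$ reads

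$$\varphi_s''(z_1)+\varphi_s''(z_2)\ge2 .$$

By the heat equation, the derivative of the averaged cost in $s$ is $\sigma^2/2$ times the left side. The cost therefore falls by at least $\sigma^2$ during the fade, whichever local minima are followed.

For $\delta=0.01$ and $\sigma=0.15$, Theorem 2 gives a final cost below $-0.022$ from any initial point, with high probability over a long enough horizon. The spurious solutions cost about $-0.010$, so only the global ones remain accessible by descent. The next two sections extend this argument to any dimension.

## III. Mathematical Analysis of Time-Varying OPF

### A. Penalized Quadratic Model

Let $z\in\mathbb R^n$ be the decision vector and let $\xi\in\mathbb R^\ell$ be the deviation of the load from its target. We consider

$$\Gamma(z;\xi)=f(z)+\xi^\top Bz+\sum_{i=1}^m\varphi_i\big(g_i(z)+c_i^\top\xi\big). \tag{3}$$

Here $f$ and $g_i$ are polynomials of degree at most two, with Hessians of any signature, and each $\varphi_i$ is convex. The target problem is to minimize $\Gamma(z):=\Gamma(z;0)$. We write $\sigma_i=\|c_i\|$. Two models of OPF have this form.

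*AC model.* Let $z$ collect the real and imaginary parts of the voltages. Active and reactive generation at a bus equal a quadratic function of $z$ plus the local load. The corresponding $\varphi_i$ is the generation cost plus a penalty on the limits, with zero capacity at a load bus. Squared voltage magnitudes and squared line currents are also quadratic. Their limits do not involve the load, so their perturbations $c_i^\top\xi$ must be supplied synthetically.

*Models with linear limits.* In the DC model with quadratic losses priced in the objective, every $g_i$ is affine, and negative prices make $f$ nonconvex. If the generators share load deviations through participation factors, as in [22], the load moves both the generator outputs and the line flows. The term $\xi^\top Bz$ accounts for its effect on the losses.

### B. Local Search Under Load Variation

Algorithm 1 solves one proximal subproblem per load sample. The choice $\chi=1$ gives a *fading* variation that ends at the target load. The choice $\chi=0$ gives a *stationary* variation.

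**Algorithm 1** Proximal local search under load variation

> **Input:** initial point $z_0$, horizon $K$, tilt size $\tau>0$, and $\chi\in\{0,1\}$.
>
> Set $\alpha=K^{3/5}/2$ and $s_k=1-\chi k/K$.
>
> **for** $k=0,\dots,K-1$ **do**
>
> 1. Draw $\xi_k\sim N(0,s_kI)$ and $\omega_k\sim N(0,\tau^2I)$, independently of each other and of the past.
> 2. Let $z_{k+1}$ be any Karush–Kuhn–Tucker (KKT) point of
> $$\min_{\|z-z_k\|\le1}\ \Gamma(z;\xi_k)+\omega_k^\top z+\alpha\|z-z_k\|^2 .$$
>
> **return** $\{z_k\}_{k=0}^K$

The tilt $\omega_k$ only prevents the trajectory from resting at saddle points. It may be inverse-polynomially small, and it does not appear in any cost bound. The bounds depend on the load only through the numbers $\sigma_i$. In particular, $\ell=1$ is allowed.

### C. Load-Averaged Cost

For $s\in[0,1]$, define $\varphi_{i,s}(y)=\mathbb E\varphi_i(y+\sigma_i\sqrt sZ)$ and

$$U_s(z)=\mathbb E_{\xi\sim N(0,sI)}\Gamma(z;\xi)=f(z)+\sum_i\varphi_{i,s}(g_i(z)). \tag{4}$$

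Thus $U_0=\Gamma$. For $s>0$, the heat equation gives

$$\partial_sU_s(z)=\frac12\sum_i\sigma_i^2\varphi_{i,s}''(g_i(z))\ge0. \tag{5}$$

The functions $U_s$ need not be convex for any $s$. Our only standing assumption fixes a size parameter.

**Assumption 1 (Size):** There is $M\ge2$ such that:

- The numbers $n,m,\ell$, the entries of $B$, and the coefficients of $f$ and $g_i$ are at most $M$ in absolute value.
- Each $\varphi_i'$ is $M$-Lipschitz, and $|\varphi_i(0)|,|\varphi_i'(0)|\le M$.
- The numbers $\tau$ and $\sigma_i$ lie in $[1/M,M]$.
- The set $\mathcal Z=\{z:\Gamma(z)\le U_1(z_0)+1\}$ lies in the ball $\|z\|\le M$.

In all statements below, $\epsilon\in(0,1)$ and

$$K\ge(M/\epsilon)^{c}, \tag{6}$$

where $c$ is a sufficiently large absolute constant that we do not optimize.

Call $z$ an *$\epsilon$-local solution* of $U_s$ if $\|\nabla U_s(z)\|\le\epsilon$ and $\nabla^2U_s(z)\succeq-\epsilon I$. Write $u_k=U_{s_k}(z_k)$. The following proposition says that Algorithm 1 spends almost all its time at such points and never climbs appreciably. It allows local solutions to appear, vanish, and bifurcate.

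**Proposition 1:** Suppose that Assumption 1 and (6) hold. With probability at least $1-\epsilon$, all iterates lie in $\mathcal Z$, and there is a set $\mathcal G\subseteq\{1,\dots,K\}$ with $|\mathcal G|\ge(1-\epsilon)K$ such that:

1) For $j\in\mathcal G$, we have $s_j>0$ and $z_j$ is an $\epsilon$-local solution of $U_{s_j}$.

2) For all $0\le k\le l\le K$,

$$u_l-u_k\le\epsilon-\frac{\chi}{K}\sum_{j\in\mathcal G,\ k<j\le l}\partial_sU_{s_j}(z_j). \tag{7}$$

The proof is given in the Appendix.

## IV. Connection to Semidefinite Rounding

By (7), a lower bound on $\partial_sU_s$ that holds at every local solution becomes a guarantee for the trajectory. The next lemma provides such a bound. We use $\langle\cdot,\cdot\rangle$ for the trace inner product.

**Lemma 1:** Let $s>0$ and let $z$ be an $\epsilon$-local solution of $U_s$. Set $\lambda_i=\varphi_{i,s}'(g_i(z))$ and $L=f+\sum_i\lambda_ig_i$. For every vector $b$ and every $X\succeq0$ satisfying $\nabla g_i(z)^\top X\nabla g_i(z)\le\sigma_i^2$ for all $i$,

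$$\partial_sU_s(z)\ge-b^\top\nabla L(z)-\tfrac12\langle\nabla^2L,X\rangle-\epsilon(\|b\|+\operatorname{tr}X). \tag{8}$$

*Proof.* At $z$ we have $\nabla U_s=\nabla L$ and $\nabla^2U_s=\nabla^2L+\sum_i\varphi_{i,s}''\nabla g_i\nabla g_i^\top$. Since $\varphi_{i,s}''\ge0$, equation (5) gives

$$\partial_sU_s\ge\tfrac12\langle\nabla^2U_s-\nabla^2L,X\rangle\ge-\tfrac\epsilon2\operatorname{tr}X-\tfrac12\langle\nabla^2L,X\rangle .$$

It remains to note that $|b^\top\nabla L(z)|\le\epsilon\|b\|$. □

The matrix $X$ appears only in the analysis. The algorithm therefore benefits from the best choice of $X$ without computing it.

### A. Quadratic Limits and the AC Model

A point of the SDP relaxation is a pair $(y,Y)$ with $Y\succeq0$. A quadratic function $h$ takes the value $h(y,Y)=h(y)+\frac12\langle\nabla^2h,Y\rangle$ there. The relaxed load-averaged cost is

$$R(y,Y)=f(y,Y)+\sum_i\varphi_{i,1}\big(g_i(y,Y)\big). \tag{9}$$

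This function is convex in the usual lifted variables $(y,\,yy^\top+Y)$, and $R(y,0)=U_1(y)$.

**Theorem 1:** Suppose that Assumption 1 and (6) hold and that $\chi=1$. Let $Y\succeq0$ and $\|y\|^2+\operatorname{tr}Y\le M^2$. Let $\kappa\in[0,M]$ satisfy

$$\kappa\,\nabla g_i(z)^\top\big[(y-z)(y-z)^\top+Y\big]\nabla g_i(z)\le\sigma_i^2\qquad\text{for all } i \text{ and all } z\in\mathcal Z. \tag{10}$$

Then, with probability at least $1-\epsilon$,

$$\Gamma(z_K)-R(y,Y)\le e^{-\kappa}\big(U_1(z_0)-R(y,Y)\big)+\epsilon. \tag{11}$$

The theorem gives a precise meaning to implicit convexification: the convex problem toward which the cost moves is the SDP relaxation. The exponent $\kappa$ is the load variance divided by the squared range of the linearized limits. A larger variation increases $\kappa$, but it also raises the averaged costs in (11). The next corollary makes this tradeoff explicit.

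**Corollary 1:** In the setting of Theorem 1, let $\varphi_i(t)=\beta([t]^+)^2$ and $\sigma_i=\sigma$. Suppose that $g_i(z_0)\le-\rho<0$ for all $i$. Let $z^*$ be a global minimizer of $f$ subject to $g_i\le0$ for all $i$. Let $D\ge\sigma$ bound $|\nabla g_i(z)^\top(z'-z)|$ for all $i$ and all $z,z'\in\mathcal Z$. Then, with probability at least $1-\epsilon$,

$$\Gamma(z_K)\le f(z_0)-\frac{\sigma^2}{4D^2}\big(f(z_0)-f(z^*)\big)+\frac{m\beta\sigma^2}{2}e^{-\rho^2/(8\sigma^2)}+\epsilon. \tag{12}$$

Thus, from a strictly feasible start, local search captures a fraction of the globally possible saving that is of order $(\rho/D)^2$, up to a logarithmic factor. The feasible set may be nonconvex or disconnected.

### B. Linear Limits

For affine $g_i$, one can use a fixed $X$ in Lemma 1. The strongest statement concerns the *symmetric problem*

$$\mathrm{OPT}=\max\{z^\top Az:\ |a_i^\top z|\le1,\ i=1,\dots,m\}, \tag{13}$$

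where $A$ is any symmetric matrix. Its penalized form is (3) with $f(z)=-z^\top Az$, $g_i(z)=a_i^\top z$, the penalty (2), and $\sigma_i=\sigma$. Its relaxation is

$$S=\max\{\langle A,X\rangle:\ X\succeq0,\ a_i^\top Xa_i\le1\ \text{for all } i\}\ge\mathrm{OPT}. \tag{14}$$

For this problem we take $M$ large enough that (14) has an optimal solution of trace at most $M$.

**Theorem 2:** Suppose that Assumption 1 and (6) hold. Each of the following statements holds with probability at least $1-\epsilon$.

a) Let $\chi=1$ and let every $g_i$ be affine with gradient $a_i$. If $X\succeq0$, $\operatorname{tr}X\le M$, and $a_i^\top Xa_i\le\sigma_i^2$ for all $i$, then

$$\Gamma(z_K)\le U_1(z_0)+\tfrac12\langle\nabla^2f,X\rangle+\epsilon. \tag{15}$$

b) For the symmetric problem with $\chi=1$ and any initial point,

$$\Gamma(z_K)\le m\,\mathbb E\varphi(\sigma Z)-\sigma^2S+\epsilon. \tag{16}$$

c) For the symmetric problem with $\chi=0$, $\sigma\le1/6$, and any initial point, every $k\in[\epsilon K,K]$ satisfies

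$$\Gamma(z_k)\le U_1(z_k)\le-\sigma^2\big(S-41\,m\beta\,e^{-1/(8\sigma^2)}\big)+\epsilon. \tag{17}$$

When $a_i^\top Xa_i=\sigma_i^2$ for all $i$, the right side of (15) equals $\mathbb E\Gamma(z_0+\zeta)+\epsilon$ with $\zeta\sim N(0,X)$. Similarly, (16) is the bound obtained by solving (14) and sampling from $N(0,\sigma^2X)$ at its solution $X$. In (16) and (17) the initial point affects only the horizon, through $M$, so it may be any spurious solution. Part c) shows that the variation need not be scheduled: stationary fluctuations with $\sigma^{-2}$ of order $\ln(m\beta/S)$ already secure a gain of order $\sigma^2S$.

**Corollary 2:** In Theorem 2b), suppose that $S>0$. Take $\beta=bS$ with $b>1$, $\sigma^{-2}=2\ln(b^2m)$, and $\epsilon<(1-1/b)\sigma^2S$. Then $\hat z=z_K/\max\{1,\max_i|a_i^\top z_K|\}$ is feasible for (13), and with probability at least $1-\epsilon$,

$$\hat z^\top A\hat z\ge\frac{(1-1/b)^2}{2\ln(b^2m)}\,S-\epsilon. \tag{18}$$

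For $b=\ln m$, the approximation factor is $(2+o(1))\ln m$. This matches the SDP rounding guarantee of [5], including its leading constant. By Section II, no finite factor holds for local solutions under constant load, even when $m=2$.

### C. Optimality of the Guarantee

Suppose that $\mathrm{OPT}=pm$ with $0<p<\beta$, and define

$$V(p)=\min_{\sigma\ge0}\big\{\mathbb E\varphi(\sigma Z)-p\sigma^2\big\}. \tag{19}$$

The derivative of the bracket with respect to $\sigma^2$ is $\beta\,\mathbb P(|\sigma Z|>1)-p$. Hence $V(p)<0$, and the best amplitude is determined by

$$\mathbb P(|\sigma Z|>1)=p/\beta. \tag{20}$$

At this amplitude, Theorem 2b) guarantees the cost $mV(p)+\epsilon$. The next theorem shows that the whole curve $V$ is optimal.

**Theorem 3:** Fix rational numbers $0<p<\beta$ and $\delta>0$. For the symmetric problem, it is NP-hard to distinguish between

1) $\mathrm{OPT}=pm$, and

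2) $\min_z\Gamma(z)\ge m\big(V(p)-\delta\big)$.

This remains true for instances in which $M$ is polynomial in the input size, with $z_0=0$ and $\sigma$ given by (20).

Consequently, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm can guarantee a cost below $m(V(p)-\delta)$ on instances with $\mathrm{OPT}=pm$. This includes every other efficiently generated load variation and every polynomial-size convex relaxation with efficient rounding. The hard instances can be realized as DC networks with priced losses (Remark 1 in the Appendix).

## V. Conclusion

This paper studies proximal local search for penalized quadratic models of OPF under fast Gaussian variation that moves every limit. The second-order condition at a local solution forces the load-averaged cost to fall at a rate given by an SDP. For quadratic limits, including the AC model with perturbed voltage and line limits, the gap to the relaxed averaged problem contracts. For symmetric linear limits, a fading variation attains the Gaussian rounding bound from any initial point, and at the best amplitude this bound is NP-hard to improve. It remains open whether similar worst-case guarantees hold for slow load profiles, or for the AC model with unperturbed voltage limits.

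## Appendix: Proof of Proposition 1

In this proof, $C$ denotes a quantity bounded by a fixed power of $M/\epsilon$, which may change from line to line. By (6), any term $CK^{-a}$ with fixed $a>0$ can be made smaller than any fixed power of $\epsilon/M$. Set

$$\eta=\frac1{2\alpha}=K^{-3/5},\qquad N=\lceil K^{37/60}\rceil,\qquad r=K^{-1/6}.$$

All estimates are made on the ball $\|z\|\le M+1$. There, $U_s$, its gradient, and the Lipschitz constant of its gradient are bounded by $C$ for all $s\in[0,1]$. Differentiating the Gaussian kernel shows that the third and fourth derivatives of $\varphi_{i,s}$ are bounded by $C$ for $s\ge\epsilon/4$. For such $s$, the same is then true of $\nabla^3U_s$, $\partial_s\nabla U_s$, and $\partial_s^2U_s$.

Let $\mathcal F_k$ be the history before $(\xi_k,\omega_k)$ is drawn. Let $\vartheta$ be the first $k$ with $z_k\notin\mathcal Z$, with $\vartheta=\infty$ if there is none. Define

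$$\Lambda_k=1+\|\xi_k\|+\|\omega_k\|,\quad G_k(z)=\nabla\Gamma(z;\xi_k)+\omega_k,\quad \nu_k(z)=G_k(z)-\nabla U_{s_k}(z),$$

and put $h_k=\nabla U_{s_k}(z_k)$. Then $\mathbb E\Lambda_k^4\le C$ and $\mathbb E[\nu_k(z)\mid\mathcal F_k]=0$. Both $G_k$ and $\nu_k$ are bounded by $C\Lambda_k$ and are $C\Lambda_k$-Lipschitz.

*Step 1: One iteration.* For $k<\vartheta$, the KKT condition is

$$G_k(z_{k+1})+(\eta^{-1}+\mu)(z_{k+1}-z_k)=0$$

for some multiplier $\mu\ge0$. Hence $\|z_{k+1}-z_k\|\le C\eta\Lambda_k$. We claim that

$$z_{k+1}=z_k-\eta h_k-\eta\nu_k(z_k)+e_k,\qquad\|e_k\|\le C\eta^2\Lambda_k^2. \tag{21}$$

If $C\eta\Lambda_k<1$, the ball constraint is inactive, so $\mu=0$ and (21) follows from the Lipschitz bound on $G_k$. Otherwise, $\|e_k\|\le2C\eta\Lambda_k\le2C^2\eta^2\Lambda_k^2$.

*Step 2: Descent.* By (21), for $k<\vartheta$,

$$U_{s_k}(z_{k+1})-U_{s_k}(z_k)\le-\eta\|h_k\|^2-\eta h_k^\top\nu_k(z_k)+C\eta^2\Lambda_k^2 .$$

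Define

$$\Xi=2\max_{l\le K}\Big|\sum_{j<l\wedge\vartheta}\eta h_j^\top\nu_j(z_j)\Big|+C\eta^2\sum_{j<K}\Lambda_j^2 .$$

Since $\eta^2K=K^{-1/5}$, Doob's inequality gives $\mathbb E\Xi\le CK^{-1/10}$. For $k\le l\le K\wedge\vartheta$, summation yields

$$u_l-u_k\le\Xi-\eta\sum_{k\le j<l}\|h_j\|^2+\sum_{k<j\le l}\big[U_{s_j}(z_j)-U_{s_{j-1}}(z_j)\big]. \tag{22}$$

Every term of the last sum is nonpositive by (5). If $\vartheta\le K$ and $\Xi\le1$, then $\Gamma(z_\vartheta)\le u_\vartheta\le u_0+1$, which contradicts the definition of $\vartheta$. Also, $|u_l|\le C$ for $l\le K\wedge\vartheta$. Therefore

$$\mathbb P(\vartheta\le K)\le CK^{-1/10},\qquad\mathbb E\sum_{j<K\wedge\vartheta}\|h_j\|^2\le C/\eta. \tag{23}$$

In particular, the expected number of $j<K\wedge\vartheta$ with $\|h_j\|>\epsilon$ is at most $CK^{3/5}$.

*Step 3: Most windows have small displacement.* Let $\mathcal I=\{k:1\le k\le(1-\epsilon/2)K\}$. For $k\in\mathcal I$ we have $k+N\le K$ and $s_{k+N}\ge\epsilon/4$. Put

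$$W_k=\max_{j\le N}\|z_{(k+j)\wedge\vartheta}-z_{k\wedge\vartheta}\|.$$

Sum (21) over a window. Apply the Cauchy–Schwarz inequality to the terms $h_j$ and $e_j$, and Doob's inequality to the terms $\nu_j$. Each index lies in at most $N$ windows, so (23) gives

$$\frac1K\sum_{k\in\mathcal I}\mathbb P(W_k>r)\le\frac{C}{r^2}\Big(\frac{\eta N^2}{K}+\eta^2N+\eta^4N^2\Big)\le CK^{-1/30}. \tag{24}$$

*Step 4: Negative curvature forces displacement.* Fix $k\in\mathcal I$ and condition on $\mathcal F_k$. Suppose that $k<\vartheta$ and that $\nabla^2U_{s_k}(z_k)$ has a unit eigenvector $v$ with eigenvalue $-\lambda<-\epsilon$. Put $q=1+\eta\lambda$ and $x_j=v^\top(z_{k+j}-z_k)$. Let $J$ be the first $j$ for which $\|z_{k+j}-z_k\|>r$ or $k+j=\vartheta$.

Since $N/K\le r^2$, Taylor's theorem gives $|v^\top h_{k+j}-v^\top h_k+\lambda x_j|\le Cr^2$ for $j<N\wedge J$. For these $j$, equation (21) becomes

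$$x_{j+1}=qx_j-\eta v^\top\big(h_k+\nu_{k+j}(z_k)\big)-\eta v^\top\big(\nu_{k+j}(z_{k+j})-\nu_{k+j}(z_k)\big)+e_j',$$

where $|e_j'|\le C(\eta r^2+\eta^2\Lambda_{k+j}^2)$. On the event $J>N$, it follows that $q^{-N}x_N=T_1+T_2$, where

$$T_1=-\eta\sum_{j<N}q^{-j-1}v^\top\big(h_k+\nu_{k+j}(z_k)\big),$$

$$T_2=\sum_{j<N\wedge J}q^{-j-1}\Big[e_j'-\eta v^\top\big(\nu_{k+j}(z_{k+j})-\nu_{k+j}(z_k)\big)\Big].$$

The terms of $T_2$ involving $\nu$ are martingale differences with conditional variance at most $C\eta^2r^2q^{-2j-2}$. Also, $\sum_jq^{-j-1}\le1/(\eta\lambda)\le C/\eta$. Hence

$$\mathbb E|T_2|\le C(r\sqrt\eta+r^2+\eta)\le Cr^2 .$$

In $T_1$, all noise terms are evaluated at the fixed point $z_k$. Given the future loads, $T_1$ is therefore Gaussian, with variance $\tau^2\eta^2\sum_{j<N}q^{-2j-2}$. The first $\lceil1/(\eta\lambda)\rceil\le N$ terms of this sum are each at least $e^{-4}$, so the variance is at least $\eta/C$. Thus $\mathbb P(|T_1|\le t)\le Ct/\sqrt\eta$ for all $t>0$.

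Finally, $q^{-N}\le\exp(-\epsilon K^{1/60}/2)\le r$. The event $J>N$ thus implies $|T_1|\le|T_2|+r^2$. With $t=K^{-19/60}$, we obtain

$$\mathbb P(J>N\mid\mathcal F_k)\le Ct/\sqrt\eta+Cr^2/t\le CK^{-1/60}\le\tfrac12 .$$

If $J\le N$, then $W_k>r$ or $\vartheta\le K$. Consequently,

$$\mathbb P\big(k<\vartheta,\ \nabla^2U_{s_k}(z_k)\not\succeq-\epsilon I\big)\le2\,\mathbb P(W_k>r)+2\,\mathbb P(\vartheta\le K). \tag{25}$$

*Step 5: Conclusion.* Let $\mathcal G$ consist of the indices $j\in\mathcal I$ for which $z_j$ is an $\epsilon$-local solution of $U_{s_j}$. By (23)–(25), $\mathbb E|\mathcal I\setminus\mathcal G|\le CK^{29/30}$. By Markov's inequality, with probability at least $1-\epsilon$ we have both $\Xi\le\epsilon/2$ and $|\mathcal I\setminus\mathcal G|\le\epsilon K/4$. On this event, $\vartheta=\infty$ and $|\mathcal G|\ge(1-\epsilon)K$.

For $j\in\mathcal G$, the bracket in (22) is at most $-(\chi/K)\,\partial_sU_{s_j}(z_j)+C/K^2$. The other brackets are nonpositive. This proves (7). □

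## Appendix: Proofs of Theorems 1 and 2

We apply Proposition 1 with accuracy $\epsilon'=\epsilon/M^{c'}$, for a large absolute constant $c'$, and work on its event. Here $C$ denotes a fixed power of $M$, so an error $C\epsilon'$ is at most $\epsilon$.

*Proof of Theorem 1.* Write $R=R(y,Y)$. For $j\in\mathcal G$, apply Lemma 1 at $z=z_j$ and $s=s_j$ with

$$b=\kappa(y-z),\qquad X=\kappa\big[(y-z)(y-z)^\top+Y\big].$$

This choice is admissible by (10). Since $L$ is quadratic,

$$b^\top\nabla L(z)+\tfrac12\langle\nabla^2L,X\rangle=\kappa\big(L(y,Y)-L(z)\big).$$

Convexity of $\varphi_{i,s}$ and the inequality $\varphi_{i,s}\le\varphi_{i,1}$ give

$$\lambda_i\big(g_i(y,Y)-g_i(z)\big)\le\varphi_{i,1}(g_i(y,Y))-\varphi_{i,s}(g_i(z)).$$

Hence $L(y,Y)-L(z)\le R-U_s(z)$. With $w_j=u_j-R$, we conclude that $\partial_sU_{s_j}(z_j)\ge\kappa w_j-C\epsilon'$.

Define $\Delta_j=(1+\kappa/K)w_j-w_{j-1}$. At most $\epsilon'K$ indices lie outside $\mathcal G$, and $|w_j|\le C$ for all $j$. Inequality (7) therefore shows that every tail sum $\sum_{j=k+1}^K\Delta_j$ is at most $C\epsilon'$. With $q=(1+\kappa/K)^{-1}$,

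$$w_K=q^Kw_0+\sum_{j=1}^Kq^{K-j+1}\Delta_j .$$

The weights $q^{K-j+1}$ are nondecreasing and lie in $[0,1]$. The last sum is thus a combination of tail sums with nonnegative coefficients of total at most one, so it is at most $C\epsilon'$. Since $|q^K-e^{-\kappa}|\le\kappa^2/K$ and $u_K=\Gamma(z_K)$, inequality (11) follows. □

The remaining proofs use the functions $I_0(v)=\mathbb P(Z>v)$ and $I_k(v)=\mathbb E([Z-v]^+)^k$. For $v\ge0$, shifting the Gaussian density gives

$$I_0(v)\le\tfrac12e^{-v^2/2},\qquad I_2(v)\le\tfrac12e^{-v^2/2}. \tag{26}$$

*Proof of Corollary 1.* Both $z_0$ and $z^*$ lie in $\mathcal Z$. Let $(y,Y)$ be the mean and covariance of the uniform distribution on these two points. Then (10) holds with $\kappa=\sigma^2/D^2\le1$. Moreover, $f(y,Y)=\frac12(f(z_0)+f(z^*))$ and $g_i(y,Y)\le-\rho/2$. By (26), the penalty terms in each of $U_1(z_0)$ and $R(y,Y)$ total at most $\frac12m\beta\sigma^2e^{-\rho^2/(8\sigma^2)}$. Now apply (11) and $1-e^{-\kappa}\ge\kappa/2$. □

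*Proof of Theorem 2.* a) Here $\nabla^2L=\nabla^2f$. Lemma 1 with $b=0$ gives $\partial_sU_{s_j}(z_j)\ge-\frac12\langle\nabla^2f,X\rangle-C\epsilon'$ for $j\in\mathcal G$. Insert this into (7) with $k=0$ and $l=K$.

b) Apply Lemma 1 with $b=0$ and with $X$ equal to $\sigma^2$ times an optimal solution of (14) of trace at most $M$. This gives

$$\partial_sU_{s_j}(z_j)\ge\sigma^2S-C\epsilon'\qquad(j\in\mathcal G). \tag{27}$$

Since $f$ is a quadratic form, we have, with $y_i=a_i^\top z$,

$$U_s(z)-\tfrac12z^\top\nabla U_s(z)=\sum_i\big[\varphi_s(y_i)-\tfrac12y_i\varphi_s'(y_i)\big]. \tag{28}$$

The function $\varphi_s''(y)=2\beta\,\mathbb P(|y+\sigma\sqrt sZ|>1)$ is even and nondecreasing in $|y|$. Thus $\varphi_s'$ is convex on $[0,\infty)$ and vanishes at zero. It follows that $\varphi_s(y)-\varphi_s(0)\le\frac12y\varphi_s'(y)$. Each bracket in (28) is therefore at most $\varphi_s(0)\le\mathbb E\varphi(\sigma Z)$.

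Let $k_0=\min\mathcal G$. Then (28) gives $u_{k_0}\le m\,\mathbb E\varphi(\sigma Z)+C\epsilon'$. Apply (7) with $k=k_0$ and $l=K$. The sum has at least $(1-\epsilon')K-1$ terms, so (27) yields (16).

c) Now $s_j=1$ for all $j$. Combining (5), (27), and (28) at $k_0$ gives

$$u_{k_0}\le-\sigma^2S+m\sup_yH(y)+C\epsilon',\qquad H(y)=\varphi_1(y)-\tfrac12y\varphi_1'(y)+\tfrac12\sigma^2\varphi_1''(y).$$

Gaussian integration by parts gives $I_2=I_0-vI_1$ and $I_3=2I_1-vI_2$. Put $v=(1-y)/\sigma$. The upper limit contributes $\beta\sigma^2I_2(v)$ to $\varphi_1(y)$, with derivatives $2\beta\sigma I_1(v)$ and $2\beta I_0(v)$ in $y$. Its contribution to $H(y)$ is therefore

$$\beta\sigma\big(2\sigma I_0(v)-I_1(v)\big). \tag{29}$$

Because $\sigma\le1/6$, there is $v_0\ge\sqrt2$ with $v_0+2/v_0=1/(2\sigma)$. Since $I_3\ge0$, the two identities give $I_0(v_0)\le(v_0+2/v_0)I_1(v_0)$. The ratio $I_1(v)/I_0(v)$ is the mean of the density proportional to $e^{-vx-x^2/2}$ on $x>0$, so it decreases in $v$. Hence (29) is nonpositive for $v\le v_0$.

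For $v>v_0$, expression (29) is at most $\beta\sigma^2e^{-v_0^2/2}$ by (26), and $v_0^2\ge1/(4\sigma^2)-6$. The lower limit is symmetric. Therefore

$$\sup_yH(y)\le2e^3\beta\sigma^2e^{-1/(8\sigma^2)}\le41\,\beta\sigma^2e^{-1/(8\sigma^2)} .$$

Finally, $k_0\le\epsilon'K+1\le\epsilon K$, and (7) gives $u_k\le u_{k_0}+\epsilon'$ for all $k\ge k_0$. □

*Proof of Corollary 2.* By (26), $m\,\mathbb E\varphi(\sigma Z)\le m\beta\sigma^2e^{-1/(2\sigma^2)}=\sigma^2S/b$. Thus (16) gives $-\Gamma(z_K)\ge(1-1/b)\sigma^2S-\epsilon>0$. Write $z_K=(1+t)\hat z$ with $t\ge0$, and let $P=\hat z^\top A\hat z$. Then $0<P\le S=\beta/b$. Keeping only the largest penalty and maximizing over $t$, we get

$$-\Gamma(z_K)\le(1+t)^2P-\beta t^2\le\frac{\beta P}{\beta-P}\le\frac{P}{1-1/b}.$$

This proves (18). □

## Appendix: Proof of Theorem 3

We use the subspace and the decoding argument of [7], [8], with the penalty (2) in place of a norm.

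A *smooth label cover* instance consists of a regular graph $(\mathcal V,\mathcal E)$ and a map $\pi_{e,v}:[Q]\to[Q']$ for each edge $e$ and each endpoint $v$. A labeling of the vertices by elements of $[Q]$ satisfies $e=uv$ if the labels of $u$ and $v$ have the same image under $\pi_{e,u}$ and $\pi_{e,v}$, respectively. We use the following theorem of [7], in the form employed in [8].

**Lemma 2 ([7], [8]):** For every $\zeta>0$ there is an integer $t$ such that, for every $\gamma>0$, there are constants $Q,Q'$ with the following property. It is NP-hard to distinguish instances in which some labeling satisfies every edge from instances in which every labeling satisfies less than a fraction $\zeta$ of the edges. This holds for instances such that:

- For each $v$ and distinct $i,i'\in[Q]$, at most a fraction $\gamma$ of the edges $e$ at $v$ have $\pi_{e,v}(i)=\pi_{e,v}(i')$.
- Every fiber $\pi_{e,v}^{-1}(j)$ has at most $t$ elements.
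- Any set containing a fraction $\theta$ of the vertices spans at least a fraction $\theta^2/2$ of the edges.

*Constants.* For a real vector $w$, define $\psi(w)=\mathbb E_x\varphi(x^\top w)-p\|w\|^2$, where $x$ is a uniform sign vector. Choose $D\ge1$ such that $\beta(r-1)^2\ge pr^2$ for all $r\ge D$. By the triangle inequality in $L^2$,

$$\psi(w)\ge\beta(\|w\|-1)^2-p\|w\|^2\ge0\qquad\text{if }\|w\|\ge D. \tag{30}$$

There is also $\mu>0$, independent of the dimension of $w$, such that

$$\psi(w)\ge V(p)-\delta/2\qquad\text{if }\|w\|\le D\text{ and }\|w\|_\infty\le\mu. \tag{31}$$

Indeed, suppose that $\|w\|_\infty\to0$ and $\|w\|\to\sigma$ along a sequence. Then $x^\top w$ converges in distribution to $\sigma Z$ by the central limit theorem. Its fourth moments are bounded, so $\psi(w)\to\mathbb E\varphi(\sigma Z)-p\sigma^2\ge V(p)$.

Put $\theta=\delta/(2pD^2)$ and $\zeta=\theta^2\mu^4/(64D^4)$. Take $t$ from Lemma 2. Then put $J=16t^2D^2/\mu^2$ and $\gamma=\theta^2/(4J^2)$.

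*Construction.* Let $z=(z_v)_{v\in\mathcal V}$ with $z_v\in\mathbb R^Q$. Let $\mathcal H$ be the subspace defined by

$$\sum_{i\in\pi_{e,u}^{-1}(j)}z_u(i)=\sum_{i\in\pi_{e,v}^{-1}(j)}z_v(i)\qquad(e=uv\in\mathcal E,\ j\in[Q']). \tag{32}$$

The orthogonal projector $\Pi$ onto $\mathcal H$ is rational and computable in polynomial time. For each $v\in\mathcal V$ and $x\in\{\pm1\}^Q$, impose the limit $|y_{v,x}|\le1$, where $y_{v,x}=x^\top(\Pi z)_v$. There are $m=2^Q|\mathcal V|$ limits. Define

$$z^\top Az=p\sum_{v,x}y_{v,x}^2-\|z-\Pi z\|^2 .$$

Then

$$\Gamma(z)=\|z-\Pi z\|^2+2^Q\sum_v\psi\big((\Pi z)_v\big). \tag{33}$$

Since $p<\beta$, we have $\Gamma(z)\ge c_1\|z\|^2-c_2m$ for positive constants $c_1,c_2$. Also, (14) has an optimal solution supported on $\mathcal H$, whose trace is at most $|\mathcal V|$. Hence $M$ can be taken polynomial in the input size.

*Satisfiable instances.* Let $z_v$ be the coordinate vector of the label of $v$ in a satisfying labeling. Then $z\in\mathcal H$ and every $y_{v,x}$ equals $\pm1$, so $z^\top Az=pm$. No feasible point has a larger value, so $\mathrm{OPT}=pm$.

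*Instances of value less than $\zeta$.* By (33), it suffices to consider $z\in\mathcal H$. Call $v$ *peaked* if $\|z_v\|\le D$ and $\|z_v\|_\infty>\mu$. We claim that less than a fraction $\theta$ of the vertices are peaked.

Suppose otherwise. For each peaked $v$, define

$$\mathcal A_v=\{i:|z_v(i)|\ge\mu/2\},\qquad\mathcal B_v=\{i:|z_v(i)|\ge\mu/(4t)\}.$$

Then $1\le|\mathcal A_v|\le4D^2/\mu^2$ and $|\mathcal B_v|\le J$. At least a fraction $\theta^2/2$ of the edges join two peaked vertices. By regularity and the first property in Lemma 2, at most a fraction $\gamma J^2=\theta^2/4$ of the edges have a peaked endpoint $v$ for which $\pi_{e,v}$ fails to be injective on $\mathcal B_v$. Discard these edges.

Let $e=uv$ be a remaining edge between peaked vertices. Choose $i$ with $|z_u(i)|>\mu$, and put $j=\pi_{e,u}(i)$. The other indices in the fiber of $j$ at $u$ lie outside $\mathcal B_u$, so they contribute at most $\mu/4$ in absolute value. Both sides of (32) therefore have absolute value at least $3\mu/4$. The fiber of $j$ at $v$ contains at most one index of $\mathcal B_v$, and its other indices contribute at most $\mu/4$. Hence this fiber contains an index of $\mathcal A_v$.

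Label each peaked vertex $v$ independently by a uniform element of $\mathcal A_v$, and label the other vertices arbitrarily. Each remaining edge between peaked vertices is satisfied with probability at least $\mu^4/(16D^4)$. The expected fraction of satisfied edges is then at least $\theta^2\mu^4/(64D^4)=\zeta$. This contradiction proves the claim.

At a peaked vertex, $\psi(z_v)\ge-pD^2$. At every other vertex, $\psi(z_v)\ge V(p)-\delta/2$ by (30) and (31). Since $V(p)<0$, equation (33) gives

$$\Gamma(z)/m\ge V(p)-\delta/2-\theta pD^2=V(p)-\delta .$$

This completes the proof. □

**Remark 1:** The problem on $\mathcal H$ can be realized by a DC network. Give each coordinate of $z$ two buses with unlimited generators, whose angles represent that coordinate and its negative. A bus without injection, joined by identical lossless lines to some of these buses and to the reference bus, takes the average of their angles. A line of zero rating forces two angles to be equal. These two devices enforce the sign relations and (32), with parallel lines to the reference bus equalizing the denominators of the averages.

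For each pair $(v,x)$, add one more averaging bus, joined to the buses representing $x_iz_v(i)$ and to the reference bus. Its line to the reference bus carries a flow proportional to $y_{v,x}$. Give only these lines a resistance and a positive finite rating. At a uniform negative price, the cost on $\mathcal H$ is then $-p\sum_{v,x}y_{v,x}^2$ after scaling.
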